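\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\fs}{\mathbf{s}}
\newcommand{\fr}{\mathbf{r}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}
\title{Information Propagation via Lotteries:\\ Coalitions, Cycles and Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Information Propagation via Lotteries}
\institute{}
\maketitle

\begin{abstract}
In the free market with lotteries of Chen and Li, each player chooses how much of a
prize to keep before forwarding a message. They analyzed full propagation on complete
trees with a uniform lottery, and asked about general networks, random networks and
non-uniform lotteries. Suppose that every player who can forward lies on all shortest
paths to friends of total lottery weight at least $b>2$ times her own. We prove that
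full propagation then resists every coalition, connected or not, whose market share is
at most $(b-2)/(b-1)$, and that this constant is optimal. Under a stronger growth
condition and a balance condition, which allow cycles, it is the only outcome left by
some iterated elimination of dominated strategies. In a random network of expected
degree $c\ln n$, $c>1$, these conditions hold with high probability while the message
reaches any chosen fraction below $1-1/c$ of the players, for a suitable prize and
$O(\log^2n)$ initial players. The fraction is sharp when ties are broken by labels.
For complete trees we find the exact range of parameters in which elimination isolates
full propagation, and show that there the order does not matter if offers lie on a
finite grid.

\keywords{Information propagation \and Coalitions \and Iterated dominance \and
Random networks.}
\end{abstract}

\section{Introduction}

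A seller who advertises a raffle, or a user who broadcasts a blockchain transaction,
wants a message to reach many people. Those who already have it would prefer the
opposite, since every newcomer competes with them for the prize
\cite{babaioff}. Chen and Li \cite{chenli} proposed to leave this conflict to a
{\em free market with lotteries}. The sender gives the message to $f$ players, the
{\em seeds}. Whoever forwards it keeps a charge of her own choice, subject to a fixed
minimum, and passes on the rest of the prize. One informed player wins a lottery, and
the prize is divided along the path that reached her. Under {\em full propagation} (FP),
everyone forwards to all her friends at the minimum charge.

The main result of \cite{chenli} concerns a uniform lottery on $f$ complete $d$-ary
trees. For $f\ge d\ge3$, FP is an equilibrium that no connected coalition can improve
on. For $f>d\ge3$, it is stated to survive every order of iterated elimination of
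dominated strategies, and to be the sole survivor of one order. For non-tree networks,
\cite{chenli} claims the equilibrium properties when everyone has three ``good
friends'', and gives no elimination result. Arbitrary networks, random networks and
non-uniform lotteries are left as open directions.

A rough calculation shows what a general answer should look like. Take the minimum
charge as the unit of money, and let a seed whose $d$-ary tree has $M$ informed players
double her charge. The message now stops one level earlier, so about $M/d$ of them
remain. Her income, summed over all possible winners, falls by about $(1-2/d)M$, while
the lottery loses about $(1-1/d)M$ tickets. Her utility is the ratio of income to
tickets, so she gains if it was previously above
\[
\frac{1-2/d}{1-1/d}=\frac{d-2}{d-1}.
\]
That previous utility is essentially her share of the market. On a network with cycles
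there are many more deviations: a player can reach one region at several prices, and a
coalition can reroute the message among its members. We show that, given enough
growth, none of them lowers the threshold.

\subsection{Our Contribution}

We allow any directed or undirected network and any positive lottery weights. As in
\cite{chenli}, a friend $j$ of $i$ is a {\em good friend} if all shortest paths from the
seeds to $j$ pass through $i$. We call the network {\em $b$-growing} if every player who
can forward has good friends of total weight at least $b$ times her own. It is
{\em strongly $b$-growing} if this holds for friends who cannot be reached at all,
within the budget, except through her. It is {\em balanced} if no player's neighbourhood
is too heavy compared with that of the seeds. The {\em share} of a coalition is at most
$1+b^{-2}$ times the probability that, under FP, the winning path meets it.
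Section~\ref{sec:model} has the exact definitions. As in \cite{chenli}, there are no
side payments.

\medskip\noindent\textbf{Main Result 1.} (Theorems \ref{thm:coalition} and
\ref{thm:elimination}, Proposition \ref{prop:tight}) {\em Let $b>2$.
\begin{enumerate}
\item On a $b$-growing network, FP resists every coalition of share at most
$(b-2)/(b-1)$. This constant is optimal for every $b$.
\item On a strongly $b$-growing balanced network, the FP outcome survives every
elimination of dominated strategies, and some elimination leaves no other outcome.
\end{enumerate}}

For example, with three good friends each and a uniform lottery, FP resists every
coalition that meets the winning path with probability at most $45\%$. Both parts rest
on one inequality (Lemma \ref{lem:chain}), which bounds all surcharges together by the
weight of the players they exclude. On complete trees it gives exact answers.

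\medskip\noindent\textbf{Main Result 2.} (Theorem \ref{thm:tree}) {\em Consider
$f\ge2$ complete $d$-ary trees, $d\ge3$, with a uniform lottery.
\begin{enumerate}
\item FP is connected coalition-proof for every prize if and only if $(f,d)\ne(2,3)$.
\item For every prize some elimination leaves only the FP outcome if and only if
$(f-2)(d-2)\ge3$.
\item If $(f-2)(d-2)\ge3$ and offers lie on a finite grid, every elimination that is
carried to the end leaves only the FP outcome.
\end{enumerate}}

Thus three seeds suffice for all $d\ge5$, whereas \cite{chenli} asks for more than $d$.
Our last result concerns the random graph $\cG(n,p)$. It holds for the realized graph,
so the players may know the whole network.

\medskip\noindent\textbf{Main Result 3.} (Theorem \ref{thm:random}) {\em Let
$np=c\ln n$ with $c>1$, let the lottery be uniform, and fix $\alpha\in(0,1)$. Choose the
prize and $f\ge np/2$ seeds, independently of the graph, so that FP informs a fraction
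$\alpha+o(1)$ of the players. With high probability the following holds.
\begin{enumerate}
\item If $\alpha<1-1/c$, both parts of Main Result 1 apply with $b=\Omega(\log n)$.
\item If $\alpha>1-1/c$ and ties are broken by labels, FP is not a Nash equilibrium.
\end{enumerate}}

Two statements of \cite{chenli} need correction, which is why our results do not
include them as written. The uniqueness claim of its Theorem 2 fails for
$(f,d)=(4,3)$; we recover all its other cases. Its Theorem 3 needs a further
hypothesis, such as our bound on the share. Section~\ref{sec:tree} gives both examples.

\subsection{Related Works}

The model, good friends and connected coalition-proofness for this game are due to
Chen and Li \cite{chenli}. Letting relays set their own fees was also proposed in
\cite{abraham}. Babaioff, Dobzinski, Oren and Zohar \cite{babaioff} designed Sybil-proof
reward schemes for forests of complete $d$-ary trees, and asked about random networks
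and unequal computing power. The plan of eliminating strategies one level at a time,
so that each round creates the competition needed for the next, is theirs and is also
used in \cite{chenli}. So is the argument that a strict equilibrium survives every
order. We follow this plan. The new ingredient is the dominance step on networks with
cycles (Lemma~\ref{lem:raise}).

Other work on general networks prescribes the payments. Ersoy et al.\ \cite{ersoy} give
a fee-sharing rule for 2-connected networks with unequal capacities. Shi et al.\
\cite{shi} and Zheng et al.\ \cite{zheng} divide a budget centrally, the latter with
partial resistance to Sybil attacks. Conditions that no player be too large appear in
\cite{ersoy} and in the analysis of the DARPA Network Challenge \cite{pickard}.

Query incentive networks also change behaviour at branching factor two, as shown by
Kleinberg and Raghavan \cite{kleinberg} and Arcaute et al.\ \cite{arcaute}. There, the
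players do not compete in a lottery with those they recruit.

Marx and Swinkels \cite{marx} proved order independence for {\em nice} weak dominance,
in which a tie for the deciding player is a tie for everyone. The elimination in
Theorem~\ref{thm:elimination} is of this kind. Theorem~\ref{thm:tree} allows arbitrary
weak dominance, and we prove it directly. The estimate of neighbourhood sizes in
Lemma~\ref{lem:growth} is standard; see for example \cite{chunglu}.

\section{Game Theoretic Model and Preliminaries}
\label{sec:model}

We measure money in units of the minimum charge, so the prize is an integer $H\ge2$.
The network is a directed graph, and $j$ is a {\em friend} of $i$ if $(i,j)$ is an arc.
An undirected edge counts as two arcs, except that trees are directed away from their
seeds, as in \cite{chenli}. The {\em depth} of a player is her distance from the set of
$f$ seeds, and $N_k$ is the set of players of depth at most $k$. Nobody outside
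$N=N_H$ can be informed, so we keep only $N$, which is assumed finite. Let $h_i$ be $H$
minus the depth of $i$. Each player has a weight $w_i>0$, and $w(X)=\sum_{i\in X}w_i$.

\paragraph{The game.}
An {\em action} at reward $x\ge1$ makes each friend an offer in $[0,x-1]\cup\{-1\}$,
where $-1$ stands for silence. A player with reward below $1$ is silent. A
{\em strategy} $s_i$ assigns an action to each $x\in[1,h_i]$. Seeds have reward $H$.
Any other player $v$ has as her reward $x_v$ the highest offer she receives, and she
breaks ties by a fixed ranking of the players. She is {\em aware} if $x_v\ge0$, and
otherwise $x_v=-1$. The accepted offers give every aware player a {\em referral path}
from a seed. It has at most $H$ arcs, and $x_v\le h_v$.

The {\em outcome} of a profile $\fs$ consists of the rewards and referral paths. It is
found by letting the players act in decreasing order of reward, so no player's reward
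depends on her own strategy. Let $A$ be the set of aware players and $W=w(A)$. Player
$v\in A$ wins with probability $w_v/W$. Player $i$ is then paid $\pi_i(v)$, which is
$x_i$ if $v=i$, is $x_i-x_j$ if the referral path of $v$ uses an arc $(i,j)$, and is $0$
otherwise. Her utility is
\[
u_i(\fs)=\frac{Q_i}{W},\qquad\text{where } Q_i=\sum_{v\in A}w_v\pi_i(v).
\]

The FP profile $\fs^*$ offers $\fl{x}-1$ to every friend at every reward $x$. It gives
$A=N$ and $x_v=h_v$. Its referral paths form a forest $\cT^*$. If $M_i$ is the weight of
the subtree of $i$ in $\cT^*$, including $i$, then
\begin{equation}\label{eq:fp}
u_i(\fs^*)=\frac{(h_i-1)w_i+M_i}{w(N)}.
\end{equation}

\paragraph{Solution concepts.}
FP {\em resists} a coalition $C$ if no joint deviation of $C$ from $\fs^*$ helps one of
its members and hurts none. FP is {\em connected coalition-proof} if it resists every
coalition that is connected in the underlying undirected graph.

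Dominance always means weak dominance by a pure strategy. An {\em elimination} is a
finite sequence $R^0\supseteq\dots\supseteq R^T$ of product sets of profiles, starting
with all profiles, in which each strategy in $R^t_i\setminus R^{t+1}_i$ is dominated
against $R^t_{-i}$ by one in $R^{t+1}_i$. It is {\em complete} if nothing more can be
removed. An outcome {\em survives} if some profile in $R^T$ produces it. We state
uniqueness for outcomes, because actions at rewards that never occur are irrelevant.

\paragraph{Conditions on the network.}
A friend $j$ of $i$ is a {\em good friend} of $i$ if every shortest path from the set of
seeds to $j$ passes through $i$. Then $h_j=h_i-1$, and different players have disjoint
sets of good friends. She is a {\em captive friend} of $i$ if every path of at most $H$
arcs from a seed to $j$ passes through $i$. Captive friends are good friends, and in a
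tree all children are captive. Unless stated otherwise, $b>2$ is a real number and
\[
\theta=\frac{b-2}{b-1}=1-\frac1{b-1}.
\]
Let $B_k(i)$ be the set of players within $k$ arcs of $i$, including $i$.

\begin{definition}
The network is {\em $b$-growing} if the good friends of each $i$ with $h_i\ge1$ have
total weight at least $bw_i$. It is {\em strongly $b$-growing} if her captive friends
do. It is {\em balanced} (for this $b$) if
\begin{equation}\label{eq:balance}
(k-1)w_i+w(B_k(i))\le\theta\cdot w\big(B_k(i)\cup N_{k-1}\big)
\quad\text{for all $i$ and $1\le k\le h_i$.}
\end{equation}
\end{definition}

The {\em share} $\sigma(C)$ of a coalition is the maximum of $\sum_{i\in D}u_i(\fs^*)$
over the sets $D\subseteq C$ in which no player is an ancestor of another in $\cT^*$.
Let $\rho(C)$ be the probability that the winner's referral path meets $C$ under FP.

\begin{lemma}\label{lem:share}
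On a $b$-growing network, $\sigma(C)\le(1+b^{-2})\rho(C)$.
\end{lemma}
\begin{proof}
Good friends are children in $\cT^*$, so $M_i\ge b^{h_i}w_i$. Since $h-1\le b^{h-2}$ for
all integers $h\ge0$, the numerator in \eqref{eq:fp} is at most $(1+b^{-2})M_i$. The
subtrees of the members of $D$ are disjoint, so their total weight is at most
$\rho(C)w(N)$. \qed
\end{proof}

\section{Main Results}

\subsection{Technical Lemmas}

Let $P$ be a set of players, each with an integer {\em level} $\ell(v)\ge0$. Suppose
that each $v\in P$ of positive level has a set $K(v)\subseteq P$ of players of level
$\ell(v)-1$ with $w(K(v))\ge bw_v$, and that these sets are disjoint. The {\em chain} of
a player $t$ of level $0$ is the maximal sequence $t=t_0,t_1,\dots$ with
$t_{l-1}\in K(t_l)$.

\begin{lemma}\label{lem:chain}
Let $E\subseteq P$ and $e:P\to[0,\infty)$. Suppose that for every chain, either $e$
vanishes on it, or $t_0\in E$ and there is an integer $m\ge1$ with
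\[
e(t_l)\le\max\{l-1,0\}\ \text{ for } l<m,\qquad e(t_l)\le m\ \text{ for } l\ge m.
\]
Then $\sum_{v\in P}w_ve(v)\le w(E)/(b-1)$, and the inequality is strict if
$E\neq\emptyset$.
\end{lemma}
\begin{proof}
The players of level $0$ whose chain contains $v$ have total weight at least
$b^{\ell(v)}w_v$. Hence
\[
\sum_{v\in P}w_ve(v)\le\sum_{t:\,\ell(t)=0}w_t\sum_l b^{-l}e(t_l).
\]
The inner sum is zero unless $t\in E$. If it is not zero, then, since chains are
finite, it is strictly less than
\[
S_m=\sum_{l=1}^{m-1}(l-1)b^{-l}+m\sum_{l=m}^{\infty}b^{-l}.
\]
Finally, $S_1=\frac1{b-1}$ and $S_{m+1}-S_m=b^{-m}\big(\frac1{b-1}-1\big)<0$. \qed
\end{proof}

Our first application is to an arbitrary profile. The {\em surcharge} $e(v)$ of an aware
player is the sum of $x_i-x_j-1$ over the arcs $(i,j)$ of her referral path.
Equivalently, it is $H-x_v$ minus the length of that path. Put $e(v)=0$ for $v\notin A$.

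\begin{lemma}\label{lem:surcharge}
Consider any profile on a $b$-growing network. If $A=N$, then $x_v=h_v$ and $e(v)=0$ for
all $v$. Otherwise $\sum_{v\in A}w_ve(v)<w(N\setminus A)/(b-1)$.
\end{lemma}
\begin{proof}
Take $P=N$, $\ell(v)=h_v$ and $E=N\setminus A$, and let $K(v)$ be the good friends of
$v$. Call $v$ {\em direct} if she is aware and the length of her referral path equals
her depth. A direct player has $e(v)=h_v-x_v\le h_v$. Any other aware player has a
longer path, so $0\le e(v)\le h_v-1$.

Consider a chain. If $t_l$ is direct, her referral path is a shortest path and so passes
through $t_{l+1}$. Thus $t_{l+1}$ is direct and $e(t_{l+1})\le e(t_l)$. If $t_0$ is
aware, she is direct with $e(t_0)=0$, so the whole chain is direct and $e$ vanishes on
it. Every player lies on a chain, which proves the first statement. If $t_0\in E$, let
$m\ge1$ be the first index with $t_m$ direct, or an index beyond the chain if there is
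none. This $m$ satisfies the hypothesis of Lemma~\ref{lem:chain}. \qed
\end{proof}

Our second application compares two profiles, neither of which need be FP. For an
integer $k\ge0$, an action at reward $x$ is {\em $k$-full} if all its offers are at least
$\min\{\fl x,k\}-1$. A strategy or profile is $k$-full if all its actions are. Let
$\phi_k$ raise every offer that is below this bound up to the bound. Everything is
$0$-full, and $\fs^*$ is $k$-full for every $k$.

\begin{lemma}\label{lem:raise}
Let the network be strongly $b$-growing and balanced. Let $k\ge1$, let $\fs$ be
$(k-1)$-full, and let $\fs'=(\phi_k(s_i),\fs_{-i})$. Then either $\fs$ and $\fs'$ have
the same outcome, or $u_i(\fs')>u_i(\fs)$.
\end{lemma}
\begin{proof}
Primes refer to $\fs'$, and $x=x_i=x_i'$. If $x<k$, the action of $i$ does not change, so
assume $x\ge k$. Call an arc $(i,j)$ {\em raised} if its offer increases, necessarily to
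$k-1$. Let $P$ be the set of players whose referral path in $\fs'$ uses a raised arc.

In $\fs'$, a player whose reward is at least an integer $y\in[1,k-1]$ offers at least
$y-1$ to every friend. Consequently all of $B_k(i)\cup N_{k-1}$ is aware in $\fs'$. Also,
each $v\in P$ has an integer reward $x_v'\in[0,k-1]$ and offers exactly $x'_v-1$ to
every friend.

\smallskip\noindent{\em Step 1: $x'_v\ge x_v$ for all $v$, and each $v\notin P$ has the
same reward and referral path in both profiles.}

If this holds for a player $a$, none of her offers decreases. Indeed, either $x'_a=x_a$,
or $a\in P$ and she offers $x'_a-1$. We use downward induction on $\max\{x_v,x'_v\}$.
The claim is clear for seeds and for players unaware in both profiles. For any other
$v$, suppose $x_v>x'_v$. The induction hypothesis applies to her parent in $\fs$, whose
offer therefore does not decrease, a contradiction. So $x'_v\ge x_v$.

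Now let $v\notin P$, and let $a'$ be her parent in $\fs'$. Then $a'\notin P$ and
$(a',v)$ is not raised. By induction, $a'$ has the same reward and path in $\fs$, and
makes the same offer to $v$. Hence $x_v=x'_v$. The parent $a$ of $v$ in $\fs$ does not
decrease her offer either. So $a$ and $a'$ both make a highest offer in both profiles,
and the fixed ranking gives $a=a'$.

\smallskip
By Step 1 the outcomes agree if $P=\emptyset$, so assume $P\ne\emptyset$. Let
$E=A'\setminus A$. Then $E\subseteq P$ and $W'=W+w(E)$. Define $e(v)=x'_v-\fl{x_v}\ge0$ on
$P\setminus E$, and $e(v)=0$ on $E$.

\smallskip\noindent{\em Step 2: $\pi'_i(v)=x-k+1$ for $v\in P$, and
$\pi_i(v)\le\pi'_i(v)+e(v)$ for $v\in P\setminus E$.}

The first statement is immediate. For the second, suppose $\pi_i(v)>\pi'_i(v)$. Then the
referral path of $v$ in $\fs$ uses an arc $(i,j)$ with an offer $z<k-1$, followed by $r$
further arcs, and $0\le x_v\le z-r$. In $\fs'$, player $j$ has reward at least $k-1$.
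Following the same arcs gives $x'_v\ge k-1-r$. Thus
$e(v)\ge x'_v-x_v\ge k-1-z=\pi_i(v)-\pi'_i(v)$.

\smallskip\noindent{\em Step 3: $\sum_{v\in P}w_ve(v)\le w(E)/(b-1)$, strictly if
$E\ne\emptyset$.}

Take $\ell(v)=x'_v$, and let $K(v)$ be the captive friends of $v$. Let $v\in P$ with
$x'_v\ge1$, and let $j\in K(v)$. In $\fs'$, player $j$ is offered $x'_v-1$, and her
referral path must pass through $v$. So $j\in P$ and $x'_j=x'_v-1$, as
Lemma~\ref{lem:chain} requires.

Consider a chain. If $t_l$ is aware in $\fs$, her referral path in $\fs$ also passes
through $t_{l+1}$. So $t_{l+1}$ is aware in $\fs$ with $x_{t_{l+1}}\ge x_{t_l}+1$, and
$e(t_{l+1})\le e(t_l)\le l$. Thus $e$ vanishes on the chain if $t_0\notin E$. Otherwise
let $m$ be the first index with $t_m\notin E$, or an index beyond the chain if there is
none. Lemma~\ref{lem:chain} now applies.

\smallskip\noindent{\em Step 4: $u_i(\fs')\le x-k+\theta$.}

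A winner $v\ne i$ pays $i$ at most $x-k+1$ in $\fs'$. She pays more than $x-k$ only if
her path uses an offer of $i$ below $k$, and then $v\in B_k(i)$. Also
$\pi'_i(i)=(x-k+1)+(k-1)$. By \eqref{eq:balance},
\[
Q'_i\le(x-k)W'+w(B_k(i))+(k-1)w_i\le(x-k+\theta)W'.
\]

\smallskip
We now combine the steps. If $E\neq\emptyset$, then
\[
Q'_i-Q_i\ge(x-k+1)w(E)-\sum_{v\in P}w_ve(v)>(x-k+\theta)w(E)\ge u_i(\fs')(W'-W).
\]
Hence $Q_i<u_i(\fs')W$, as required.

If $E=\emptyset$, then $W'=W$ and $e=0$, so no payment to $i$ decreases. Take a player
$j$ who accepts a raised offer. Since $e(j)=0$, she had reward $k-1$ in $\fs$, from a
parent other than $i$. So her old path either avoided $i$ or used an offer of $i$ of at
least $k$. In both cases $\pi_i(j)\le x-k<\pi'_i(j)$, and $i$ gains. \qed
\end{proof}

\subsection{Coalitions and Dominated Strategies}

\begin{theorem}\label{thm:coalition}
On a $b$-growing network with $b>2$, FP resists every coalition $C$ with
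$\sigma(C)\le\theta$. If $u_i(\fs^*)\le\theta$ for all $i$, then $\fs^*$ is a Nash
equilibrium and its outcome survives every elimination.
\end{theorem}
\begin{proof}
Say that $i$ {\em conforms} if, at reward $h_i$, she offers $h_i-1$ to all her children
in $\cT^*$. We use the following observation.
\begin{quote}
$(\dagger)$ If $i$ has reward $h_i$ and conforms, each child $v$ of $i$ in $\cT^*$
accepts her offer.
\end{quote}
Indeed, nobody can offer $v$ more than $h_v$, and everyone who can offer $h_v$ does so
under FP, where $v$ chose $i$. In particular, if everyone conforms, the outcome is that
of FP. Now let $\fs$ be any profile in which all players outside $C$ conform.

\smallskip\noindent{\em Case 1: $A\neq N$.} Let $\Lambda=w(N\setminus A)$. Let
$D\subseteq C$ consist of the non-conforming players whose proper ancestors in $\cT^*$
all conform. Let $U$ be the set of proper descendants of $D$ in $\cT^*$. By $(\dagger)$,
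every player outside $U$ keeps her FP reward and path, and this includes the members of
$D$. It follows that $N\setminus A\subseteq U$, that a referral path contains at most
one member of $D$, and that all players after such a member lie in $U$.

Under FP, $\sum_{i\in D}Q_i$ equals $Q^*=\sum_{i\in D}h_iw_i+w(U)$. Under $\fs$, a winner
$v\in U$ pays $D$ at most $1+e(v)$, where $e$ is the surcharge. By
Lemma~\ref{lem:surcharge},
\[
\sum_{i\in D}Q_i\le Q^*-\Lambda+\sum_{v\in A}w_ve(v)<Q^*-\theta\Lambda.
\]
Since $Q^*/w(N)\le\sigma(C)\le\theta$,
\[
\sum_{i\in D}u_i(\fs)<\frac{Q^*-\theta\Lambda}{w(N)-\Lambda}\le\frac{Q^*}{w(N)}
=\sum_{i\in D}u_i(\fs^*).
\]
So some member of $C$ is hurt.

\smallskip\noindent{\em Case 2: $A=N$.} By Lemma~\ref{lem:surcharge}, all rewards are as
under FP and all accepted charges are $1$. Utilities are therefore given by
\eqref{eq:fp}, with $M_i$ replaced by the weight $M_i(\fs)$ of the subtree of $i$ in the
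new referral forest. If $M_i(\fs)=M_i$ for all $i$, nobody is helped. Otherwise take the
largest depth at which one of these weights changes. Their sum over that depth is
unchanged, so some $i$ there has $M_i(\fs)<M_i$ and is hurt. The weights at the next
depth are unchanged, so $i$ has lost a child. By $(\dagger)$, $i\in C$. This proves the
first statement.

\smallskip
Suppose now that $u_i(\fs^*)\le\theta$ and that $i$ alone does not conform. Then she is
hurt. In Case 1 this holds because $D=\{i\}$. In Case 2 she loses a child and, by
$(\dagger)$, only her children change parents, so $M_i(\fs)<M_i$. Hence $\fs^*$ is a
Nash equilibrium. Moreover, as long as every player has a conforming strategy left, a
conforming strategy can be dominated only by another conforming strategy. By induction
on the rounds, every player keeps one throughout any elimination. \qed
\end{proof}

\begin{theorem}\label{thm:elimination}
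On a strongly $b$-growing balanced network with $b>2$, $\fs^*$ is a Nash equilibrium
whose outcome survives every elimination. There is an elimination with $H$ rounds that
keeps $\fs^*$ and leaves only the FP outcome.
\end{theorem}
\begin{proof}
Inequality \eqref{eq:balance} with $k=h_i$, together with \eqref{eq:fp}, gives
$u_i(\fs^*)\le\theta$ if $h_i\ge1$. If $h_i=0$, then $u_i(\fs^*)=0$. So the first
statement follows from Theorem~\ref{thm:coalition}.

For $k=1,\dots,H$, let $R^k_i$ consist of those $s_i\in R_i^{k-1}$ that give the same
outcome as $\phi_k(s_i)$ against every profile in $R^{k-1}_{-i}$. A $k$-full strategy is
fixed by $\phi_1,\dots,\phi_k$, so it lies in $R^k_i$. Applying $\phi_k$ to one player at
a time therefore shows that each $\fs\in R^k$ has the same outcome as $\phi_k(\fs)$.
This also holds for $k=0$.

To see that this is an elimination, let $\fs\in R^{k-1}$. Then
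$(\phi_k(s_i),\fs_{-i})\in R^{k-1}$ too. Applying $\phi_{k-1}$ to these two profiles
preserves their outcomes and gives a pair as in Lemma~\ref{lem:raise}. So, against
$\fs_{-i}$, the strategy $\phi_k(s_i)$ either gives the same outcome as $s_i$ or is
strictly better. Thus each $s_i\in R_i^{k-1}\setminus R^k_i$ is dominated by
$\phi_k(s_i)\in R^k_i$.

Finally, $\fs^*$ is $H$-full and so lies in $R^H$. Each profile in $R^H$ has the outcome
of an $H$-full profile, and in such a profile everyone conforms. \qed
\end{proof}

\section{Exact Thresholds for Complete Trees}
\label{sec:tree}

In this section the network consists of $f$ complete $d$-ary trees with unit weights. It
is strongly $d$-growing, and we take $b=d$. For $k\ge0$ and $r\ge1$ let
\[
G(k)=\frac{d^k-1}{d-1},\qquad
\tau_r=1-\frac{G(r-1)}{d^{r-1}}=\theta+\frac{d^{1-r}}{d-1}.
\]
If a child is offered $r-1$ and her subtree plays FP, then $G(r)$ players in that subtree
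become aware.

We first show that the constant in Theorem~\ref{thm:coalition} is optimal. For this
purpose we allow any real $d\ge2$. If $d$ is not an integer, replace each tree by a
directed path whose player at depth $t$ has weight $d^t$.

\begin{proposition}\label{prop:tight}
Let $d\ge2$, $1\le m\le f$, $m/f\ge\theta$ and $H>4f$. Any $m$ seeds all gain by jointly
lowering their offers from $H-1$ to $H-2$. Their share tends to $m/f$ as $H\to\infty$.
\end{proposition}
\begin{proof}
The deviation lowers $W$ by $md^H$. It lowers the sum of their incomes $Q_i$ by
$md(G(H)-2G(H-1))=md^H\tau_H$. By symmetry, they all gain if their share exceeds
$\tau_H$. By \eqref{eq:fp} the share is
\[
\frac mf\Big(1+\frac{H-1}{G(H+1)}\Big)>\theta+\frac{4(d-1)}{d^{H+1}}\ge\tau_H,
\]
where the last step uses $4(d-1)^2\ge d^2$. \qed
\end{proof}

In particular, at $b=2$ no positive bound on the share guarantees even a Nash
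equilibrium. The next lemma describes best responses.

\begin{lemma}\label{lem:best}
Let $d\ge3$. Let $v$ have reward $x\ge1$ and offer $l-1$ to every child, for an integer
$1\le l\le x$. Let her descendants play FP, and let $u$ be her utility. Suppose that
\begin{enumerate}
\item[(a)] $l=\fl x$ and $W\ge3G(l+1)$, or
\item[(b)] $x=l+1$ and $\tau_{l+1}<u\le1+\theta$.
\end{enumerate}
Then any other action gives her less than $u$, however her descendants respond to it.
\end{lemma}
\begin{proof}
In both cases $u\le x-l+\theta$. For (a), this follows from
$Q_v=(x-l+1)G(l+1)+l-1$ and $l-1\le G(l+1)/9$, which give $u\le x-l+10/27$, while
$\theta\ge1/2$.

It suffices to show that any other action makes $Q_v-uW$ negative, with $u$ held fixed.
A child with offer $z$ and $M$ aware players in her subtree contributes $(x-z-u)M$ to
this expression, and the remaining terms do not change. For $0\le r\le\fl x$, put
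$\gamma(r)=(x-r+1-u)G(r)$. Then
\[
\gamma(r)-\gamma(r-1)=d^{r-1}(x-r+\tau_r-u).
\]
This is positive for $r\le l$, and negative for $r=l+1$ in case (b). So $l$ is the
unique maximizer of $\gamma$, and $\gamma(l)>\gamma(0)=0$. Each child originally
contributes $\gamma(l)$. An offer $z\ne l-1$ has $M\le G(r)$ for $r=\fl z+1$, and so
contributes at most $\max\{0,(x-z-u)G(r)\}<\gamma(l)$. \qed
\end{proof}

\begin{theorem}\label{thm:tree}
Consider $f\ge2$ complete $d$-ary trees with $d\ge3$ and unit weights.
\begin{enumerate}
\item If $(f,d)\ne(2,3)$, then FP is connected coalition-proof and its outcome survives
every elimination. If $(f,d)=(2,3)$ and $H>8$, it is not a Nash equilibrium.
\item If $(f-2)(d-2)\ge3$, some elimination leaves only the FP outcome. Otherwise, for
$H\ge5$, there is another outcome that survives every elimination.
\item If $(f-2)(d-2)\ge3$ and offers are restricted to multiples of $1/q$ for a positive
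integer $q$, then every complete elimination leaves only the FP outcome.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) A connected coalition lies in one tree, so its share is at most $(1+d^{-2})/f$ by
Lemma~\ref{lem:share}. For $f\ge3$ this is at most $10/27<1/2\le\theta$. For $f=2$ and
$d\ge4$ it is at most $17/32<2/3\le\theta$. Now apply Theorem~\ref{thm:coalition}. The
remaining case is Proposition~\ref{prop:tight} with $m=1$.

(2) The set $B_k(i)$ has $G(k+1)=dG(k)+1$ players, and $N_{k-1}$ has $(f-1)G(k)$ players
in the other trees. Multiplying \eqref{eq:balance} by $d-1$, we see that it follows from
\[
(k-1)(d-1)+dG(k)+1\le(d-2)(f-1)G(k).
\]
Since $G(k)\ge1+(k-1)(d-1)$, this holds when $(d-2)(f-1)\ge d+1$, that is, when
$(f-2)(d-2)\ge3$. Theorem~\ref{thm:elimination} then applies.

Suppose instead that $(f-2)(d-2)\le2$. This means $2/f\ge\theta$, and it implies $f\le4$.
Let $\hat\fs$ be the profile in which seeds offer $H-2$ and all others play FP. Then
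$W=fG(H)$, and each seed has utility
\[
u=\frac2f+\frac{H-2}{fG(H)}>\theta+\frac{3(d-1)}{4d^H}\ge\tau_H,
\]
using $H\ge5$ and $3(d-1)^2\ge4d$. Also $u\le3/2\le1+\theta$. So
Lemma~\ref{lem:best}(b) applies to the seeds. Part (a) applies to every other player
with reward at least $1$, because her reward is at most $H-2$.

Call a strategy {\em consistent} if it agrees with $\hat\fs$ at the reward its owner has
under $\hat\fs$. Against consistent opponents, a consistent strategy is strictly better
than any inconsistent one. By induction on the rounds, every player keeps a consistent
strategy, and the outcome of $\hat\fs$ survives.

Part (3) is proved in the appendix. \qed
\end{proof}

\paragraph{Remark.}
Part (2) covers all pairs $f>d\ge3$ except $(4,3)$, and shows that the uniqueness claim
of \cite[Theorem 2]{chenli} fails for that pair. For example, with $H=5$ a seed earns
$245/484$ under $\hat\fs$, and earns the smaller amount $368/727$ by switching to FP.

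The claim of \cite[Theorem 3]{chenli}, that three good friends each make FP an
equilibrium, also needs a further hypothesis. Take a forest with $H=2$ and three seeds.
Give the first seed $26$ children and every other player three. The first seed earns
$106/131$ under FP, and earns $54/53$ by offering $0$ to all her children.

\section{Random Networks}

Let the network be $\cG(n,p)$ with unit weights, and write $d=np$. The $f$ seeds are
chosen independently of the graph. We assume $f\ge d/2$, which holds with high
probability if the sender is one more vertex of the random graph. All parameters may
depend on $n$, and ``with high probability'' (w.h.p.) refers to $n\to\infty$. Put
\[
\mu=fd^H/n.
\]

\begin{theorem}\label{thm:random}
Let $H\ge2$ and $f\ge d/2$.
\begin{enumerate}
\item Fix $\varepsilon>0$ and suppose that $de^{-\mu}\ge(1+\varepsilon)\ln n$. Then
w.h.p.\ FP informs $(1+o(1))(1-e^{-\mu})n$ players, and the network is strongly
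$b$-growing and balanced with $b=\eta\ln n$, where $\eta=\eta(\varepsilon)>0$. In that
event, for all tie-breaking rankings, the conclusions of Theorem~\ref{thm:elimination}
hold and FP resists every coalition with $\rho(C)\le1-2/b$.
\item Let $d=c\ln n$ for a constant $c>0$, and let $\mu$ tend to a constant
$\mu_0>\max\{0,\ln c\}$. If ties are broken in favour of the smallest vertex label, then
w.h.p.\ FP informs $(1-e^{-\mu_0}+o(1))n$ players and is not a Nash equilibrium.
\end{enumerate}
\end{theorem}

For $d=c\ln n$, the sender can make $\mu$ tend to any constant $\mu_0>0$. She chooses $H$
with $d\le\mu_0n/d^H<d^2$ and takes $f=\fl{\mu_0n/d^H}=O(\log^2n)$. For $c>1$ the two
parts meet at $\mu_0=\ln c$, where the informed fraction is $1-1/c$. If $d$ is
polylogarithmic and $d/\ln n\to\infty$, the same choice with $\mu_0$ growing slowly
satisfies part (1) and informs all but $o(n)$ players.

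The following estimate is proved in the appendix.

\begin{lemma}\label{lem:growth}
Let $d=\Omega(\log n)$, and let $X$ be a fixed set of at least $d/10$ vertices of
$\cG(n,p)$ or $\cG(n-1,p)$. With probability $1-n^{-\omega(1)}$, for every $t$ with
$|X|d^t\le n/\sqrt d$, the numbers of vertices at distance exactly $t$ and at most $t$
from $X$ are both $(1+O(d^{-1/3}))|X|d^t$.
\end{lemma}

\begin{proof}[of Theorem \ref{thm:random}]
In both parts $\mu\le\ln d$ for large $n$, and $p\le\mu/(fd)=O(1/d)$.

\smallskip\noindent{\em Informed players.} Explore the graph from the seeds to depth
$H-1$. By Lemma~\ref{lem:growth}, w.h.p.\ the set $L$ of players at depth $H-1$ and the
set $N_{H-1}$ both have size $(1+O(d^{-1/3}))\mu n/d$. Each remaining vertex
independently has no neighbour in $L$ with probability
$(1-p)^{|L|}=e^{-\mu(1+O(d^{-1/3}))}$. Both $ne^{-\mu}$ and $n(1-e^{-\mu})$ tend to
infinity, and $\mu/d=o(1-e^{-\mu})$. Hence w.h.p.
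\begin{equation}\label{eq:cover}
|N|=(1+o(1))(1-e^{-\mu})n,\qquad n-|N|=(1+o(1))e^{-\mu}n.
\end{equation}

\smallskip\noindent{\em Part (1), growth.} Let $\lambda=de^{-\mu}$. Choose
$\eta\in(0,1)$ so small that $\beta=(1-\eta)^2-\eta\ln(1/\eta)$ exceeds
$1/(1+\varepsilon)$. For a vertex $v$, let $Y_v$ be the set of other vertices whose
distance from the seeds exceeds $H$ after $v$ is deleted. This set is independent of the
edges at $v$. Given $Y_v$, the number $Z$ of neighbours of $v$ in $Y_v$ is therefore
binomial. If $|Y_v|\ge(1-\eta)e^{-\mu}n$, then
\[
\Pr[Z\le\eta\lambda\mid Y_v]\le\eta^{-\eta\lambda}\,\mathbb E[\eta^Z\mid Y_v]
\le e^{-\beta\lambda}=o(1/n).
\]
So w.h.p.\ every $v$ with such a large $Y_v$ has more than $\eta\ln n$ neighbours in it.
If $h_v\ge1$, then $Y_v$ contains all vertices outside $N$, so it is large enough by
\eqref{eq:cover}. The neighbours of $v$ in $Y_v$ are her captive friends.

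\smallskip\noindent{\em Part (1), balance.} Fix a vertex $i$ and reveal her set $\Gamma$
of neighbours. We have $\Pr[|\Gamma|>8d]\le(e/8)^{8d}$ and
$\Pr[|\Gamma\cap N_0|>f/2]\le(4p)^{f/2}$. Both are $o(1/n)$, so assume that neither event
occurs. Add arbitrary vertices other than $i$ to $\Gamma$ to get a set $X$ of size
$\max\{|\Gamma|,\lceil d/10\rceil\}$, and let $X'=(\Gamma\cup N_0)\setminus\{i\}$. For
large $n$,
\[
|X|\le8d,\qquad |X|+d/8\le|\Gamma|+f/2-1\le|X'|\le17f.
\]
Thus $|X|/|X'|\le64/65$, and $|X'|d^{H-1}\le17\mu n/d\le n/\sqrt d$.

Apply Lemma~\ref{lem:growth} to $X$ and $X'$ in the graph with $i$ deleted. There, the
ball of radius $k-1$ around $X$ contains $B_k(i)\setminus\{i\}$, and the one around $X'$
is contained in $B_k(i)\cup N_{k-1}$. By a union bound, w.h.p.\ for all $i$ and
$1\le k\le h_i$,
\[
\frac{k-1+|B_k(i)|}{|B_k(i)\cup N_{k-1}|}\le(1+o(1))\frac{|X|d^{k-1}}{|X'|d^{k-1}}
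\le\frac{64}{65}+o(1).
\]
Since $\theta\to1$, the network is balanced. For $b\ge3$ we have
$(1+b^{-2})(1-2/b)\le\theta$, so the statement about coalitions follows from
Lemma~\ref{lem:share} and Theorem~\ref{thm:coalition}.

\smallskip\noindent{\em Part (2).} Choose $\delta\in(0,1)$ with
$\kappa=ce^{-(1-\delta)\mu_0}<1$, and again explore to depth $H-1$. There are $O(n/d^2)$
players at depth $H-2$. So the expected number of members of $L$ with two or more
neighbours at that depth is $O(n/d^2)=o(|L|)$. Let $L'$ consist of the $\fl{\delta|L|}$
members of $L$ with the largest labels. Let $J$ consist of the members of $L'$ with
exactly one neighbour at depth $H-2$. By Markov's inequality, w.h.p.\ $|J|=n^{1-o(1)}$.

Reveal the edges between $L\setminus L'$ and the vertices outside $N_{H-1}$, and let $Y$
be the set of those outside vertices that meet no such edge. W.h.p.\
$p|Y|=(\kappa+o(1))\ln n$. By the tie-breaking rule, all children of members of $J$ in
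$\cT^*$ lie in $Y$. Each member of $J$ independently has no neighbour in $Y$ with
probability $n^{-\kappa+o(1)}$. So w.h.p.\ some $j\in J$ has no child in $\cT^*$.

Let the parent of $j$ lower her offer to $j$ from $1$ to $1/2$. All other offers to $j$
are at most $0$, so $j$ still accepts. She can no longer forward, but nobody had accepted
her offers. The aware set and referral paths are unchanged, and the parent strictly
gains. \qed
\end{proof}

\section{Conclusion and Future Directions}

On a network with local growth $b>2$, the stability of full propagation is governed by
the threshold $(b-2)/(b-1)$ on the share, whatever the cycles and lottery weights. With
captive friends and balance, iterated dominance also selects full propagation. These
conditions hold in random networks above the connectivity threshold, as long as enough
players remain uninformed.

Several questions remain. Theorem~\ref{thm:random} does not cover bounded expected
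degree, and its negative part concerns one tie-breaking rule; a rule that spreads
referrals evenly might support a larger audience. We proved order independence only for
complete trees with offers on a grid. It would also be interesting to treat coalitions
that can make side payments.

\appendix
\section*{Appendix}
\section{Missing Proofs}

\subsection{Proof of Theorem \ref{thm:tree}(3)}

The game is now finite, $f\ge3$, and the network is balanced by the proof of part (2).
Fix a complete elimination $R^0\supseteq\dots\supseteq R^T=R$. For any strategy,
following its dominators leads to a survivor that is at least as good against $R_{-v}$.
So no member of $R_v$ is dominated against $R_{-v}$ by any strategy, surviving or not.

Let $R^t(v,y)$ be the set of profiles in $R^t_{-v}$ that give $v$ the reward $y\ge1$.
Call $y$ {\em reachable} for $v$ if $R^T(v,y)\neq\emptyset$. Call an action of $v$ at $y$
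{\em safe} if there is no $t\le T$ for which another action dominates it against
$R^t(v,y)$. A strategy all of whose actions are safe is never removed. Indeed, if it were
dominated, its action would be dominated at a reward where the dominator does strictly
better.

\paragraph{Step 1: FP actions are safe, so $\fs^*\in R$.}
Suppose that they are undominated in all rounds before $t$. Then $\fs^*\in R^t$. If
$R^t(v,y)$ is nonempty, take one of its profiles, keep the strategies of the ancestors of
$v$, and let all others play FP. The new profile is still in $R^t(v,y)$. In it, at least
two other trees are fully aware, so FP is the unique best action by
Lemma~\ref{lem:best}(a). Hence it is undominated in round $t$ too. (This step does not
use the grid. It shows that $\fs^*$ itself survives whenever $f,d\ge3$.)

\paragraph{Step 2: safe replacements.}
Let $y$ be reachable for $v$ and let $a$ be any action at $y$. Write $U^t(a)$ for the sum
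of its utilities over $R^t(v,y)$. Among the actions that are at least as good as $a$
against every profile in $R^T(v,y)$, let $\psi(a)$ maximize $(U^T,U^{T-1},\dots,U^0)$
lexicographically. An action dominating $\psi(a)$ in round $t$ would be at least as good
in all later rounds, contradicting this choice. So $\psi(a)$ is safe.

For $s_v\in R_v$, let $\psi(s_v)$ play $\psi(s_v(y))$ at each reachable $y$ and FP
elsewhere. All its actions are safe, so $\psi(s_v)\in R_v$. Since $s_v$ is undominated,
$s_v$ and $\psi(s_v)$ give $v$ the same utility against every profile in $R_{-v}$.

\paragraph{Step 3: unsettled trees.}
Call a tree {\em settled} if all its players are aware under every profile in $R$. If all
trees are settled, Lemma~\ref{lem:surcharge} shows that only the FP outcome survives.

If all trees other than a given one are settled, so is that one. To see this, we show by
induction on $h_v\ge1$ that every surviving strategy of a player $v$ in that tree plays
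FP at reward $h_v$. This reward is reachable by Step 1. If $v$ plays FP there, so do her
descendants, by induction. Lemma~\ref{lem:best}(a) then makes FP strictly better than
every other action against all of $R^T(v,h_v)$. A strategy using another action would be
dominated.

Suppose from now on, for a contradiction, that at least two trees are unsettled. Since
$\fs^*\in R$, the number of aware players outside any given tree takes at least two
values on $R$.

\paragraph{Step 4: replacements do not affect ancestors.}
In a profile of $R$, replace $s_v$ by $\psi(s_v)$. If $v$ has reward below $1$, nothing
changes. Otherwise let $Q,Q'>0$ be her incomes before and after, and let $M,M'$ be the
numbers of aware players in her tree. These quantities do not depend on the other trees.
By Steps 2 and 3,
\[
\frac{Q}{M+\xi}=\frac{Q'}{M'+\xi}
\]
for two different values of $\xi$. Hence $Q=Q'$ and $M=M'$. So the number of aware
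descendants of $v$ is unchanged, and so is the utility of each ancestor of $v$.

\paragraph{Step 5: all surviving strategies are $k$-full at reachable rewards.}
We use induction on $k$, the case $k=0$ being trivial. Suppose that $s_i\in R_i$ uses an
action $a$ that is not $k$-full at a reachable reward $x$. Let $a^+=\phi_k(a)$ and
$a'=\psi(a^+)$. The strategy that plays $a'$ at $x$ and FP elsewhere lies in $R_i$.

Take any $\fr\in R^T(i,x)$, and obtain $\fr'\in R^T(i,x)$ by applying $\psi$ to the
strategies of all descendants of $i$. We claim that
\[
u_i(a',\fr)=u_i(a',\fr')\ge u_i(a^+,\fr')>u_i(a,\fr')=u_i(a,\fr).
\]
The equalities follow from Step 4, applied to one descendant at a time. The weak
inequality holds by the definition of $\psi$.

For the strict inequality, note that in $\fr'$ the descendants of $i$ are $(k-1)$-full
at every reward. This holds at reachable rewards by induction, and they play FP
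elsewhere. Every other player who acts does so at a reachable reward that does not depend
on the action of $i$. We may therefore make all strategies $(k-1)$-full without changing
either outcome, and apply Lemma~\ref{lem:raise}. In a tree a raised offer is always
accepted, so the outcomes differ and the inequality is strict.

Thus replacing $a$ by $a'$ in $s_i$ gives a strategy that dominates $s_i$ against
$R_{-i}$, which is impossible. This completes the induction. For $k=H$ it shows that
every profile in $R$ has the FP outcome, contradicting the existence of unsettled
trees. \qed

\subsection{Proof of Lemma \ref{lem:growth}}

Let $Z_t$ be the number of vertices at distance $t$ from $X$, and reveal these layers in
order. Suppose that $|X|d^{t+1}\le n/\sqrt d$, and that $Z_l$ is within a factor $2$ of
$|X|d^l$ for all $l\le t$. Each undiscovered vertex independently joins the next layer
with probability $1-(1-p)^{Z_t}$. So $Z_{t+1}$ is binomial with mean
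\[
dZ_t\big(1-O(|X|d^{t+1}/n)\big)=\Omega(d^{t+2}).
\]
By the Chernoff bound, its relative deviation from the mean exceeds $d^{-(t+1)/3}$ with
probability at most $\exp(-\Omega(d^{(t+4)/3}))$. These probabilities sum to
$\exp(-\Omega(d^{4/3}))=n^{-\omega(1)}$.

If no such deviation occurs, the two kinds of relative error form geometric series, with
sums $O(d^{-1/2})$ and $O(d^{-1/3})$. This maintains the factor-$2$ assumption and gives
$Z_t=(1+O(d^{-1/3}))|X|d^t$. The earlier layers together contain only $O(|X|d^{t-1})$
vertices, which gives the estimate for the ball. \qed

\begin{thebibliography}{11}

\bibitem{abraham}
Abraham, I., Malkhi, D., Nayak, K., Ren, L., Spiegelman, A.: Solidus: An
incentive-compatible cryptocurrency based on permissionless Byzantine consensus.
Preprint (2016)

\bibitem{arcaute}
Arcaute, E., Kirsch, A., Kumar, R., Liben-Nowell, D., Vassilvitskii, S.: On threshold
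behavior in query incentive networks. In: EC, pp. 66--74 (2007)

\bibitem{babaioff}
Babaioff, M., Dobzinski, S., Oren, S., Zohar, A.: On Bitcoin and red balloons. In: EC,
pp. 56--73 (2012)

\bibitem{chenli}
Chen, J., Li, B.: Maximal information propagation via lotteries. In: WINE (2021).
Theorem numbers refer to arXiv:2110.10606

\bibitem{chunglu}
Chung, F., Lu, L.: The diameter of sparse random graphs. Advances in Applied Mathematics
\textbf{26}(4), 257--279 (2001)

\bibitem{ersoy}
Ersoy, O., Ren, Z., Erkin, Z., Lagendijk, R.L.: Transaction propagation on
permissionless blockchains: Incentive and routing mechanisms. In: CVCBT, pp. 20--30
(2018)

\bibitem{kleinberg}
Kleinberg, J., Raghavan, P.: Query incentive networks. In: FOCS, pp. 132--141 (2005)

\bibitem{marx}
Marx, L.M., Swinkels, J.M.: Order independence for iterated weak dominance. Games and
Economic Behavior \textbf{18}(2), 219--245 (1997)

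\bibitem{pickard}
Pickard, G., et al.: Time critical social mobilization: The DARPA Network Challenge
winning strategy. arXiv:1008.3172 (2010)

\bibitem{shi}
Shi, H., Zhang, Y., Si, Z., Wang, L., Zhao, D.: Maximal information propagation with
budgets. In: ECAI, pp. 211--218 (2020)

\bibitem{zheng}
Zheng, J., Ge, X., Li, B., Zhao, D.: Sybil-proof mechanism for information propagation
with budgets. arXiv:2405.14293 (2024)

\end{thebibliography}
\end{document}
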